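\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Rsum}{R_{\mathrm{sum}}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{T_{\mathrm{r}}}
\newcommand{\ns}{n_{\mathrm{s}}}
\newcommand{\Ns}{N_{\mathrm{s}}}
\newcommand{\Bin}{\mathrm{Bin}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Random Access over the Noiseless Binary Adder Channel within a Vanishing Gap to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random access over the noiseless binary adder channel is studied for users that contend independently, $k$ of them on average, with $\Theta(\log k)$ bits of entropy per contending user. In this setting, the sum rate established for irregular repetition slotted ALOHA (IRSA) with BCH codebooks is below one bit. We construct codes that convey $\frac12\log_2(\pi e k/2)-o(1)$ bits of message and activity information per channel use as $k\to\infty$, with vanishing error probability and expected decoding time $k^{1+o(1)}$. A strong converse shows that this is optimal, additive constant included. For a fixed activity probability, we also find the best sum rate of slotted schemes with a prescribed mean number $\lambda=o(k)$ of packets per slot, assuming sufficiently long slots and a sufficiently small per-user error probability.
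\end{abstract}

\section{Introduction}

In massive multiple access, many devices send short messages at unpredictable times, and the number of users is comparable with the frame length \cite{CCG,Pol}. Two questions then arise: how large the sum rate can be, and how much of it is available to a receiver of low complexity. Coded random access schemes such as irregular repetition slotted ALOHA (IRSA) \cite{Liva} approach the second question through successive interference cancellation (SIC).

Paolini, Valentini, Tralli, and Chiani \cite{PVTC} analyzed IRSA over the noiseless binary adder channel (BAC), using the BCH-based codebooks of Bar-David, Plotnik, and Rom (BPR) \cite{BPR}. Their achievable sum rate is below one bit per channel use. Random codebooks improve on it for some parameters \cite{Ngo}; related schemes appear in \cite{ELK,Kar}, and a Gaussian counterpart in \cite{TP}. The channel itself supports much more. If $k$ known users are always active, its sum capacity is $\frac12\log_2(\pi ek/2)+o(1)$. In that case the codes of Chang and Weldon \cite{CW} attain the leading term, and the mixed-rate codes of Hughes and Cooper \cite{HC} come within $0.547$ bit. Unknown activity has mostly been studied as quantitative group testing. There, exhaustive search attains the leading term \cite{GHKL}, the polynomial-time scheme of \cite{HM} attains a constant fraction of it, less than one quarter, and the concatenated scheme of \cite{SJ} gives up some rate for faster decoding.

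In this paper we answer both questions for the BAC, up to an additive $o(1)$, under random activity and with $\Theta(\log k)$ bits of entropy per contending user, where $k$ is the mean number of such users. This includes the setting of \cite{PVTC}. An SIC decoder running in almost linear expected time reaches the limit $\frac12\log_2(\pi ek/2)$, and a strong converse holds above it. For a fixed activity probability, we also obtain the optimal sum rate of schemes with long slots that are limited, as IRSA is, in the mean number of packets per slot.

The construction uses several known ideas. The recursion on pairs of channel uses underlies the codes of \cite{Lin,CM,CW}. Decoding a parity of the inputs and then cancelling is the principle of compute-forward multiple access \cite{CFMA}, rate splitting is due to \cite{RU}, and correcting an approximately known set from a short algebraic sketch is set reconciliation \cite{MTZ}. The additional idea is that each user sends almost all of its bits over parity channels during a vanishing fraction of the frame. It spends the remaining time on a short random code, decoded by exhaustive search, which collects the rest of the capacity.

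\section{Random Access over the Adder Channel}

\subsection{System Model}

Logarithms are in base $2$ and $h$ is the binary entropy function. Each of $K$ users is, independently, idle ($W_i=0$) with probability $1-p$, and otherwise contends with a message $W_i$ uniform in $\{1,\dots,Q\}$. A code gives user $i$ a map $W_i\mapsto X_i\in\{0,1\}^N$ that takes $0$ to the all-zero word. The receiver observes the integer sum $Y=\sum_i X_i$. It does not know which or how many users contend, and there is no feedback. The decoding and per-user error probabilities are
\[
P_e=\Pr(\hat W\neq W),\qquad P_u=\frac1K\sum_{i=1}^K\Pr(\hat W_i\ne W_i).
\]
We write $k=pK$, $\ell=\log k$, and
\[
\Ent=Kh(p)+k\log Q,\qquad C(x)=\frac12\log\frac{\pi e x}{2}.
\]
Thus $\Ent$ is the entropy of $W=(W_1,\dots,W_K)$. The average sum rate is $\Rsum=k\log Q/N$.

We let $p\in(0,1]$ and $Q\geq1$ depend on $K$, subject to
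\begin{equation}\label{eq:regime}
k\to\infty,\qquad c_1\ell\le\log(Q/p)\le c_2\ell
\end{equation}
for fixed $c_1,c_2>0$. Then $\Ent=\Theta(k\ell)$ and $KQ=k^{O(1)}$. Implied constants may depend on $c_1$, $c_2$, and any other parameter declared fixed.

\subsection{IRSA with BPR Codebooks}

The scheme of \cite{PVTC} has a fixed $p$ and $Q=\lfloor (K^{1/\epsilon}-1)/K\rfloor$ for a fixed $0<\epsilon<1$, so \eqref{eq:regime} holds. A contending user repeats a BPR codeword in a number of slots drawn from a distribution $\Lambda$, and any slot holding at most $T$ uncancelled packets can be resolved. Theorem~1 of \cite{PVTC} gives a vanishing per-user error probability at sum rates up to
\begin{equation}\label{eq:old}
\frac{1-\epsilon}{T}\,\mathsf G^*(\Lambda,T),
\end{equation}
where $\mathsf G^*$ is the SIC load threshold in contending users per slot. A slot releases at most $T$ packets, so \eqref{eq:old} is at most $1-\epsilon$.

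\section{A Layered Random Access Code}\label{sec:code}

We first split the BAC into parity channels and small adder channels. We then describe a random ensemble of codes and its decoder. Throughout, $\delta>0$ is fixed and $k$ is large.

\subsubsection{Channel decomposition}
Take a segment of $n$ channel uses, numbered from $0$, and a depth $J$. Put $n_j=\lfloor n/2^j\rfloor$. For $g\in\{+,-\}^j$, define a vector $\phi_g$ of length $2^j$ by
\[
\phi_\emptyset=(1),\qquad \phi_{g\pm}=(\phi_g,\pm\phi_g).
\]
For $0\le t<n_j$, let $\phi_{g,t}\in\mathbb Z^n$ equal $\phi_g$ on $[t2^j,(t+1)2^j)$ and zero elsewhere. The \emph{carriers} $(g,t)$ of level $j$, where $g\in\{+,-\}^j$, are the following vectors:
\begin{itemize}
\item for $j<J$ and $t<n_{j+1}$, the vector $\phi_{g,2t}$, whose \emph{span} is the interval $[t2^{j+1},(t+1)2^{j+1})$;
\item for $j=J$ and $t<n_J$, the vector $\phi_{g,t}$, whose span is the interval $[t2^J,(t+1)2^J)$.
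\end{itemize}
To send a bit $x$ on a carrier $\phi$, a user transmits the binary vector $\frac12(|\phi|-\phi)+x\phi$, the absolute value being entrywise. We call the first term the \emph{offset}. A user may send on several carriers if their spans are disjoint. Let $z_j(g,t)$ be the number of users sending the bit $1$ on carrier $(g,t)$ of level $j$.

\begin{lemma}\label{lem:tree}
Suppose that the segment output and the sum of all offsets are known. For $j<J$, the arrays $z_0,\dots,z_{j-1}$ determine $z_j \bmod 2$. The arrays $z_0,\dots,z_{J-1}$ determine $z_J$. Each level takes $O(n)$ arithmetic operations.
\end{lemma}
\begin{IEEEproof}
Remove the offsets and the contributions of the levels below $j$. Since $\phi_{g\pm,t}=\phi_{g,2t}\pm\phi_{g,2t+1}$, what remains is a combination of the orthogonal vectors $\phi_{g,t}$, $g\in\{+,-\}^j$, with integer coefficients $y_j(g,t)$. Here $y_0$ is known, $y_J=z_J$, and
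\begin{equation}\label{eq:rec}
\begin{aligned}
y_j(g,2t)&=y_{j+1}(g+,t)+y_{j+1}(g-,t)+z_j(g,t),\\
y_j(g,2t+1)&=y_{j+1}(g+,t)-y_{j+1}(g-,t).
\end{aligned}
\end{equation}
Adding the two equations gives $z_j \bmod 2$. Once $z_j$ is known, they can be solved for $y_{j+1}$.
\end{IEEEproof}

Each level below $J$ therefore provides about $n/2$ uses of a parity channel, and level $J$ provides $2^J$ separate BACs. The sum of the offsets depends only on the number of users on each carrier. It is computed from these numbers in $O(nJ)$ operations, by running \eqref{eq:rec} backwards for the terms $\phi$ and adding interval indicators for the terms $|\phi|$.

\subsubsection{Codebook construction and encoding}
A frame consists of a preamble, a data segment, and several repair segments. All random choices below are independent and are made once, when the code is designed.

\emph{Classes.} Put $S=\lceil 1/(p\ell^{30})\rceil$ and divide the users into $A=\lceil K/S\rceil$ classes of size $S$, the last possibly smaller. For fixed $p$, each class is a single user. Let $\bar p=Sp$ and $\bar Q=SQ$. The message of a contending user and its index within its class form its \emph{word}, an integer in $[0,\bar Q)$. We have
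\[
\ell^{-30}\le\bar p\le1,\qquad k\le A\bar p\le k+1,\qquad \log\bar Q=\Theta(\ell).
\]
A class is \emph{occupied} if it has a contending user, and \emph{crowded} if it has at least two. Since $\bar p<2\ell^{-30}$ whenever $S>1$,
\begin{equation}\label{eq:crowd}
\Pr(\text{a given class is crowded})\le\tbinom S2p^2\le \bar p\,\ell^{-30}.
\end{equation}

\emph{Preamble.} Divide the classes, in order, into $D$ \emph{cells} of $m'=\lceil\sqrt\ell/\bar p\rceil$ classes each, the last possibly smaller. Thus $D=\Theta(k/\sqrt\ell)$. Set
\begin{gather*}
v'=\lceil m'h(\bar p)+\ell^{2/5}\rceil,\qquad J'=\lfloor\ell-2\log\ell\rfloor,\\
n'=\lceil 2(1+1/\ell)Dv'/J'\rceil,
\end{gather*}
and decompose a segment of length $n'$ to depth $J'$. Give each cell $v'$ carriers of its own, all with the same level $j<J'$ and the same $g$. This is possible because
\[
\sum_{j<J'}2^j\Big\lfloor\frac{n'}{2^{j+1}v'}\Big\rfloor\ge \frac{J'n'}{2v'}-2^{J'}\ge D+\frac D\ell-\frac{k}{\ell^2}\ge D.
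\]
Each class draws a uniform signature in $\{0,1\}^{v'}$. A contending user sends its class signature on the carriers of its cell, and the bit $0$ on all other carriers with the same $(j,g)$. It also transmits a $1$ in a pilot channel use reserved for $(j,g)$. These $2^{J'}-1$ pilots, analogous to the extra symbol in \cite{PVTC}, reveal the number of users on every preamble carrier.

\emph{Data segment.} Its length and depth are
\[
n=\Big\lceil\frac{k\log\bar Q}{C(k)-\delta}\Big\rceil,\qquad J=\Big\lfloor\log\frac{k}{\sqrt\ell}\Big\rfloor .
\]
Put $r=n/k=\Theta(1)$, $k_j=k/2^j$, and $\kappa=k_J\in[\sqrt\ell,2\sqrt\ell)$. For $j<J$, let $m_j$ be the power of two for which $\mu_j=k_j/m_j$ satisfies
\[
\min\{\sqrt{k_j},\ell^4\}\le\mu_j<2\min\{\sqrt{k_j},\ell^4\}.
\]
Then $\ell^{1/4}\le\mu_j<2\ell^4$, and summing geometric series gives
\begin{align}
\sum_{j<J}m_j^{-1}&\le\sum_{j<J}2k_j^{-1/2}=O(\kappa^{-1/2}),\label{eq:kraft}\\
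\sum_{j<J}\mu_j^{-1/3}&\le J\ell^{-4/3}+O(\kappa^{-1/6})=o(1).\label{eq:slack}
\end{align}
Let $\theta$ be the least integer power of two not smaller than $\sum_j m_j^{-1}$. Place intervals of lengths $m_j^{-1}$ side by side from $0$, longest first. They are disjoint dyadic subintervals of $[0,\theta)\subset[0,1)$.

Each class $a$ draws a uniform binary string of length $\log\max_j m_j$ and adds it, digit by digit modulo $2$, to the leading binary digits of the points of $[0,1)$. This permutes the dyadic intervals of each length. After scaling by $n$, the images of the above intervals are the \emph{windows} of $a$, one per level $j<J$, and the image of $[0,\theta)$ is its \emph{reserved interval}. The windows of $a$ are disjoint and lie in its reserved interval. Its window of level $j$ is uniform among the $m_j$ equal parts of $[0,n)$.

Each class also draws a uniform $g_a\in\{+,-\}^J$. A \emph{cell} of level $j<J$ is a pair formed by some $g\in\{+,-\}^j$ and one of the $m_j$ parts. It owns the carriers $(g,t)$ whose spans lie in that part, of which there are at least
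\begin{equation}\label{eq:rows}
\frac{n}{m_j2^{j+1}}-2=\frac{r\mu_j}{2}-2 .
\end{equation}
Class $a$ belongs to the cell given by its window and the first $j$ signs of $g_a$. A cell of level $J$ is a string $g\in\{+,-\}^J$. It owns all $n_J$ carriers $(g,t)$ and contains the classes with $g_a=g$. The mean number of contending users in a cell is $\mu_j$ at level $j<J$ and $\kappa$ at level $J$.

Words are split among the levels as follows. Let
\[
s_j=\frac r2\sum_{i<j}\big(1-2\mu_i^{-1/3}\big).
\]
Class $a$ draws $U_a$ uniformly from $[0,1)$ and sets
\[
b_j(a)=\lfloor s_{j+1}+U_a\rfloor-\lfloor s_j+U_a\rfloor,\qquad b(a)=\lfloor s_J+U_a\rfloor.
\]
Then $\E b_j(a)=s_{j+1}-s_j$ and $\E b(a)=s_J$. This random rounding matters, since wasting a fixed fraction of a bit per user would cost a constant in sum rate. The lowest $b(a)$ bits of a word are cut into \emph{pieces} $0,\dots,J-1$, piece $j$ having $b_j(a)$ bits. The remaining quotient is piece $J$, which takes $M_a=\lceil\bar Q/2^{b(a)}\rceil$ values. We have $\log\bar Q=r(C(k)-\delta)+o(1)$ and $C(k)-J/2=C(\kappa)$, while \eqref{eq:slack} gives $s_J=rJ/2-o(1)$. Hence $\bar Q/2^{b(a)}\to\infty$ and, uniformly in $a$,
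\begin{equation}\label{eq:M}
\log M_a=r\big(C(\kappa)-\delta\big)+s_J-b(a)+o(1).
\end{equation}

For $j<J$, a contending user multiplies piece $j$, over $\mathbb F_2$, by a uniform binary matrix drawn for its class and that level. It sends the result on the carriers of its cell, one bit on each. For piece $J$, the class draws $M_a$ uniform binary codewords. The selected one is sent on those carriers of the level-$J$ cell whose spans avoid the reserved interval. By \eqref{eq:kraft}, only $\theta n/2^J+2=O(\sqrt\kappa)$ carriers at most are skipped. All spans used by one user are disjoint, so its transmitted sequence is binary.

\emph{Repair segments.} Decoding has $J'+J+1=O(\ell)$ stages. In each stage, contending users carry \emph{labels}:
\begin{itemize}
\item at preamble level $j<J'$, the label is the user's class if its preamble cell has level $j$, and there is no label otherwise;
\item at data level $j<J$, it is the pair (class, piece $j$);
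\item at data level $J$, it is the pair (class, word).
\end{itemize}
The \emph{histogram} $c$ of a stage lists the number $c_x$ of contending users with each label $x$. The last histogram determines $W$. Identify the labels of each stage with distinct nonzero elements of a prime field $\mathbb F_q$, where $K<q=k^{O(1)}$, and put $\Tr=\lceil k/\ell^4\rceil$. Every stage has a repair segment of $2\Tr\lceil\log q\rceil$ channel uses. In it, a user with label $x$ transmits the binary expansions of $x^0,\dots,x^{2\Tr-1} \bmod q$.

\begin{lemma}\label{lem:repair}
Let $\hat c$ have $k^{1+o(1)}$ nonzero entries and differ from $c$ in at most $\Tr$ entries. Then $c$ can be recovered from $\hat c$ and the repair segment in expected time $k^{1+o(1)}$.
\end{lemma}
\begin{IEEEproof}
Weighting the outputs by powers of two yields $\sum_x c_xx^i\in\mathbb F_q$ for $i<2\Tr$. We thus know the first $2\Tr$ coefficients of the series $\sum_x(c_x-\hat c_x)/(1-x\zeta)$ in $\zeta$. This is a proper rational function whose denominator has degree at most $\Tr$, so these coefficients determine it. Its partial fractions give $c\bmod q$, and hence $c$. This is Reed--Solomon syndrome decoding. Fast polynomial arithmetic, Pad\'e approximation, and randomized root finding carry it out in the stated time \cite{GG}.
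\end{IEEEproof}

\subsubsection{Successive decoding}
The stages are processed in the order listed, by increasing level. In each one, the decoder applies Lemma~\ref{lem:tree}, estimates the histogram cell by cell, and corrects the estimate by Lemma~\ref{lem:repair}. The corrected histogram gives the integer array $z_j$ needed to go on. The offsets come from the pilots in the preamble, and from the preamble histograms in the data segment. The decoder stops with an error if a correction is impossible.

In a preamble cell, put $\mu'=m'\bar p=\Theta(\sqrt\ell)$. Let $\mathcal L$ be the set of binary vectors of length $m'$ whose weight is within $(\mu')^{2/3}$ of $\mu'$. The decoder searches $\mathcal L$ for an activity pattern whose signatures add up to the observed parities.

In a data cell, the occupied classes are already known. At level $j<J$, the decoder solves the binary linear system for their pieces. At level $J$, it tries all tuples of pieces against the integer sums $z_J$, provided that $\sum_a\log M_a\le n_JC(\kappa)$, the sum being over the occupied classes of the cell. It then joins the pieces of each class into a word.

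The estimate on a cell is zero if there is no unique solution, if the search is not attempted, or if it is a data cell with a crowded class.

\section{Results}

We begin with achievability, then prove a converse for arbitrary codes, and finally limit the number of packets per slot. The last decoding stage relies on the following lemma, proved in the Appendix.

\begin{lemma}\label{lem:base}
Fix $\delta>0$, and let $\kappa\to\infty$ and $r=\Theta(1)$. Consider $u$ senders, $|u-\kappa|\le\kappa^{2/3}$, and $\nu=\lfloor r\kappa\rfloor$ uses of the BAC. Sender $a$ has $M_a$ codewords, which vanish on a prescribed set of $O(\sqrt\kappa)$ coordinates and have independent fair bits elsewhere. Suppose that
\[
\log M_a\le\tfrac r2\log\kappa+O(1),\quad \sum_a\log M_a\le\nu\big(C(\kappa)-\tfrac\delta2\big).
\]
Then, for any given tuple of messages, another tuple has the same sum with probability at most $2^{-\Omega(\kappa)}$.
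\end{lemma}

\begin{theorem}\label{th:ach}
Assume \eqref{eq:regime} and fix $\delta>0$. For all large $k$ there is a code for the BAC with
\[
N\le\frac{\Ent}{C(k)-\delta},\qquad P_e=O\big((\log k)^{-5}\big).
\]
The code has a description of size $k^{1+o(1)}$, given which a randomized decoder runs in expected time $k^{1+o(1)}$.
\end{theorem}
\begin{IEEEproof}
We use the ensemble of Section~\ref{sec:code} and prove the length bound with $2\delta$ in place of $\delta$, which suffices.

\emph{Length.} We have $Dv'=Ah(\bar p)+o(k)$ and $Ah(\bar p)=O(k\log\ell)$. The preamble with its pilots therefore has length $Ah(\bar p)/C(k)+o(k/\ell)$. The repair segments have total length $O(\ell^2\Tr)=O(k/\ell^2)$. Moreover,
\[
Ah(\bar p)+k\log\bar Q\le\Ent+o(k).
\]
This is immediate for $S=1$. For $S>1$ we have $p<\ell^{-30}$, and it follows from $h(\bar p)\le\bar p\log(e/\bar p)$ and $h(p)\ge p\log(e/p)-p^2\log e$. Adding the data segment and using $\Ent=\Theta(k\ell)$, we obtain
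\[
N\le\frac{\Ent}{C(k)-\delta}+o(k/\ell)\le\frac{\Ent}{C(k)-2\delta}.
\]

\emph{Failure of a cell.} Probabilities are taken over both $W$ and the ensemble. We analyze each stage with the true histograms of the earlier stages as its input. If no stage errs under this convention, the actual decoder does not err either. A cell \emph{fails} if the estimate is wrong on it. We claim that every cell, except possibly the last one of the preamble, fails with probability $O(\ell^{-20})$. By \eqref{eq:crowd}, a cell contains a crowded class with probability $O(\ell^{-26})$, so it remains to bound the other causes of failure.

In a preamble cell, the number of contending users is within $(\mu')^{2/3}$ of $\mu'$ except with probability $e^{-\Omega(\ell^{1/6})}$, by the Chernoff bound. From $\binom{m'}{w}\le2^{m'h(w/m')}$, $|h(x)-h(y)|\le h(|x-y|)$, and $\log m'=O(\log\ell)$ we get
\[
\log|\mathcal L|\le m'h(\bar p)+O(\ell^{1/3}\log\ell).
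\]
Each wrong pattern matches the parities with probability $2^{-v'}$. Thus some wrong pattern in $\mathcal L$ matches with probability at most $2^{-\Omega(\ell^{2/5})}$.

In a data cell of level $j<J$, the number of unknown bits is a sum, over the classes, of independent variables in $[0,r/2+1]$. Its mean is at most $\frac r2(\mu_j-2\mu_j^{2/3})$. By Bernstein's inequality, it exceeds $\frac r2(\mu_j-\mu_j^{2/3})$ with probability at most $\exp(-\Omega(\mu_j^{1/3}))$. Otherwise, by \eqref{eq:rows}, the system has at least $d=\frac r2\mu_j^{2/3}-2$ more equations than unknowns. Its matrix is uniform, so it lacks full column rank with probability at most $2^{-d}$. Both bounds suffice because $\mu_j\ge\ell^{1/4}$.

In a cell of level $J$, the number $u$ of occupied classes is a sum of independent indicators, with mean $\kappa-o(1)$ by \eqref{eq:crowd}. Given these classes, the variables $s_J-b(a)$ are independent, centered, and bounded by $1$. Hence, except with probability $\exp(-\Omega(\kappa^{1/3}))$, both $|u-\kappa|$ and $\sum_a(s_J-b(a))$ are at most $\kappa^{2/3}$. In that case \eqref{eq:M} gives
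\[
\sum_a\log M_a\le r\kappa\big(C(\kappa)-\delta+o(1)\big)\le n_J\big(C(\kappa)-\tfrac\delta2\big).
\]
The search is then attempted and Lemma~\ref{lem:base} applies. Since $\kappa\ge\sqrt\ell$, the claim follows.

\emph{Failure of a stage.} Let $L$ be the number of contending users in a cell other than the exceptional one, and let $\mu=\E L\ge1$. The number $L_a$ of contending users in class $a$ satisfies $\E L_a^2\le2\E L_a$. The classes contribute independently to $L$, so $\E L^2\le\mu^2+2\mu$. A failed cell has at most $2L+2\mu$ wrong entries. By the Cauchy--Schwarz inequality, a cell thus has $O(\mu\ell^{-10})$ wrong entries on average. The means $\mu$ of one stage add up to at most $k$, and the exceptional cell has at most $m'=\ell^{O(1)}$ entries. By Markov's inequality, a stage has more than $\Tr$ wrong entries with probability $O(\ell^{-6})$. Lemma~\ref{lem:repair} and a union bound over the stages give an average error probability $O(\ell^{-5})$. Some code in the ensemble does at least as well.

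\emph{Complexity.} There are $k\ell^{O(1)}$ classes, each described by $\ell^{O(1)}$ bits. The linear systems take total time $k\ell^{O(1)}$. There are $O(k)$ exhaustive searches, each over $2^{O(\sqrt\ell\log\ell)}=k^{o(1)}$ candidates. Every estimate has at most one nonzero entry per class, so Lemmas~\ref{lem:tree} and~\ref{lem:repair} account for the remaining work.
\end{IEEEproof}

\begin{remark}
Since $P_u\le P_e$, Theorem~\ref{th:ach} meets a stronger error criterion than \eqref{eq:old}. It does not conflict with the converse stated in \cite{PVTC}, which concerns repeated BPR codewords only. The result is asymptotic, and we make no claim for practical values of $k$.
\end{remark}

The next theorem shows that the constant in $C(k)$ cannot be improved, whatever the decoding complexity.

\begin{theorem}\label{th:conv}
Assume \eqref{eq:regime} and fix $\delta>0$. Every sequence of codes for the BAC with $N\le\Ent/(C(k)+\delta)$ has $P_e\to1$.
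\end{theorem}
\begin{IEEEproof}
Padding with zeros, we may take $N=\lfloor\Ent/(C(k)+\delta)\rfloor=\Theta(k)$. We may also take the decoder to be deterministic. The self-information of $W$ has mean $\Ent$ and variance $O(k\ell^2)$. With probability $1-o(1)$, therefore, $W$ takes a value whose probability is at most $2^{-\Ent+k^{2/3}}$.

Let $I_i$ indicate that user $i$ contends, and put $V_i=X_i-\frac12I_i\mathbf 1$ and $\xi_i=V_i-\E V_i$. Then $\|V_i\|^2=I_iN/4$ and $\|\xi_i\|^2\le N$. The covariance matrix $\Sigma$ of $\xi=\sum_i\xi_i$ has trace at most $kN/4$. Fix $\gamma>0$, and define $\Gamma=\Sigma+\gamma k\,\mathrm{Id}$ and $\|x\|_\Gamma^2=x^{\mathsf T}\Gamma^{-1}x$. We have $\E\|\xi\|_\Gamma^2=\tr(\Gamma^{-1}\Sigma)\le N$. Since the $\xi_i$ are independent and centered,
\begin{align*}
\mathrm{Var}\,\|\xi\|_\Gamma^2&\le\sum_i\E\|\xi_i\|_\Gamma^4+2\tr\big((\Gamma^{-1}\Sigma)^2\big)\\
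&\le\frac{N^2}{\gamma k}+2N=O(N).
\end{align*}
Hence $\|\xi\|_\Gamma\le(1+\gamma)\sqrt N$ with probability $1-o(1)$.

On this event $Y$ is an integer point in one of $K+1$ ellipsoids, one for each value of $\sum_iI_i$. A centered unit cube has $\Gamma$-radius at most $\sqrt{N/(4\gamma k)}$. The unit cubes around these points thus lie in concentric ellipsoids of radius $(1+2\gamma)\sqrt N$, each of volume at most
\[
(2\pi e)^{N/2}(1+2\gamma)^N\sqrt{\det\Gamma}.
\]
By the arithmetic--geometric mean inequality, $\det\Gamma\le(k/4+\gamma k)^N$. For small $\gamma$ the volume is therefore at most $2^{N(C(k)+\delta/2)}$. Each output is decoded to a single value of $W$, so
\[
1-P_e\le o(1)+(K+1)\,2^{-N\delta/2+k^{2/3}}\to0 .
\]
\end{IEEEproof}

\begin{example}
Take the setting of \cite{PVTC}, with $p$ and $\epsilon$ fixed, so that $\log Q=\frac{1-\epsilon}{\epsilon}\log K+o(1)$. Let $\delta\to0$ slowly in Theorems~\ref{th:ach} and~\ref{th:conv}. For any fixed target $P_e\in(0,1)$, the largest average sum rate is
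\[
\Rsum=\frac12\log\frac{\pi e\,pK}{2}-\frac{\epsilon\,h(p)}{2(1-\epsilon)p}+o(1).
\]
It is attained with $P_e\to0$ in expected time $K^{1+o(1)}$. The negative term is the cost of learning which users contend. In comparison, \eqref{eq:old} is at most $1-\epsilon$.
\end{example}

\begin{example}
The case $Q=1$ is non-adaptive quantitative group testing, with each of $K$ items defective independently with probability $k/K$. For $k=K^\alpha$ with fixed $0<\alpha<1$, exact recovery with any fixed error probability in $(0,1)$ requires
\[
\frac{2k\log(eK/k)}{\log(\pi ek/2)}+o\Big(\frac{k}{\log k}\Big)
\]
tests, and this many suffice with expected decoding time $k^{1+o(1)}$.
\end{example}

In the code of Theorem~\ref{th:ach}, a contending user transmits during most of the frame, whereas in IRSA it uses a few slots. To account for this, call a scheme \emph{slotted} if its frame is cut into slots of equal length $\ns$. A user \emph{occupies} a slot if its codeword is nonzero there. The \emph{occupancy} of the scheme is the expected number of users occupying a slot, averaged over the slots. For IRSA it is the load times the mean number of replicas.

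Let $H_l$ be the entropy of $\Bin(l,\frac12)$. For integers $u\ge0$ put
\[
F(u)=\sum_{l=0}^u\binom ul p^l(1-p)^{u-l}H_l,
\]
and interpolate linearly between integers. The difference $H_l-H_{l-1}$ is the mutual information between one of $l$ fair bits and their sum. It is nonnegative and, by data processing, nonincreasing. Since $F(u+1)-F(u)=p\,\E[H_{L+1}-H_L]$ with $L\sim\Bin(u,p)$, the function $F$ is nondecreasing and concave too. The Gaussian bound on discrete entropy gives $H_l\le C(l+\frac13)$, and Jensen's inequality then gives
\begin{equation}\label{eq:FC}
F(\lambda/p)\le C(\lambda+\tfrac13).
\end{equation}

\begin{lemma}\label{lem:slot}
For any code, let $L$ be the number of users occupying a given slot, and let $Y_t$ be an output symbol in that slot. Then $H(Y_t\mid L)\le F(\E L/p)$.
\end{lemma}
\begin{IEEEproof}
Let $a_i$ be the probability that user $i$ does not occupy the slot. Let $b_i$ and $c_i$ be the probabilities that it occupies the slot and sends $0$ or $1$, respectively, at time $t$. The polynomial $\prod_i(a_iz+b_i+c_ix)$ has no zero with both $z$ and $x$ in the open upper half-plane. Differentiating in $z$ and setting $z=0$ preserve this property, unless the result vanishes identically \cite[Lemma~2.4]{Wag}. The coefficient of $z^{K-l}$ is $\E[x^{Y_t}\mathbf 1\{L=l\}]$, which therefore has only real zeros when $\Pr(L=l)>0$. It has nonnegative coefficients and degree at most $l$. Given $L=l$, the symbol $Y_t$ is thus distributed as a sum of $l$ independent Bernoulli variables. The entropy of such a sum is at most $H_l$ \cite{SO,Mat}, so $H(Y_t\mid L)\le\E H_L$.

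Now $L$ is a sum of independent Bernoulli variables with parameters $q_i\le p$. When $q_i+q_j$ and the other parameters are held fixed, $\E H_L$ is affine in $q_iq_j$. The slope is an average of second differences of $H_l$, so it is nonpositive. We may hence move pairs of parameters apart, without decreasing $\E H_L$, until all but at most one lie in $\{0,p\}$. At that point $\E H_L=F(\E L/p)$.
\end{IEEEproof}

\begin{theorem}\label{th:slot}
Fix $p\in(0,1]$ and let $\log Q=\Theta(\log K)$. Let $\lambda=\lambda(K)=o(K)$ be bounded away from zero, and put $\omega=\log(2+\lambda)$. Every sequence of slotted schemes over the BAC with occupancy at most $\lambda$, $\ns/\omega\to\infty$, and $\omega P_u\to0$ satisfies
\begin{equation}\label{eq:slot}
\Rsum\le\frac{k\log Q}{\Ent}\,F(\lambda/p)+o(1).
\end{equation}
Some such sequence attains equality in \eqref{eq:slot}, with expected decoding time $K^{1+o(1)}$.
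\end{theorem}
\begin{IEEEproof}
\emph{Converse.} A nonnegative integer variable $L$ has entropy at most $\log(e(1+\E L))$. By Lemma~\ref{lem:slot} and concavity,
\[
\frac{H(Y)}{N}\le F(\lambda/p)+\frac{\log(e(1+\lambda))}{\ns}=F(\lambda/p)+o(1).
\]
Fano's inequality, applied to each user, gives
\[
H(Y)\ge\Ent-K\big(h(P_u)+P_u\log Q\big)=\Ent\big(1-o(1/\omega)\big).
\]
Since $F(\lambda/p)=O(\omega)$ by \eqref{eq:FC}, we obtain \eqref{eq:slot}.

\emph{Achievability.} We divide the users into groups that transmit in separate parts of the frame, and use concatenation. For small $\tau>0$, the Gilbert--Varshamov bound provides a binary linear outer code with at least $Q$ words that corrects a fraction $\tau$ of errors and has length
\[
B=\big(1+O(h(2\tau))\big)\log Q+O(1).
\]
Listing error patterns decodes it in time $2^{Bh(\tau)}B^{O(1)}$. Each user adds a random mask, fixed in advance, to its outer codeword. It cuts the result into chunks, which are uniform over the choice of masks. Each chunk is sent with an inner code for the user's group, and activity is read from the first chunk. If the inner codes have decoding error probability at most $\varepsilon$, Markov's inequality gives
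\begin{equation}\label{eq:outer}
P_u\le\varepsilon+\varepsilon/\tau
\end{equation}
for some choice of masks. By passing to subsequences, it is enough to treat two cases.

Suppose first that $\lambda\to\infty$. Form $\Ns=\lceil k/\lambda\rceil$ groups whose sizes differ by at most one, and give each group one slot. The occupancy is at most $\lambda$, and a group has $\lambda(1+o(1))$ contending users on average. Fix a small $\delta$ and a large $\beta$. If $\log Q\le\beta\omega$, apply Theorem~\ref{th:ach} to each group directly. Otherwise take $\tau=\omega^{-2}$, chunks of between $\beta\omega/2$ and $2\beta\omega$ bits, and inner codes from Theorem~\ref{th:ach}. Either way $P_u=O(\omega^{-3})$, using \eqref{eq:outer} in the second case.

Unequal group sizes and the outer redundancy lengthen the frame by a factor $1+o(1/\omega)$. Rounding $B$ and conveying the activity anew with each chunk lengthen it by a factor $1+O(1/(\beta\omega))$, with a constant independent of $\beta$ and $\delta$. Therefore
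\[
\Ent/N\ge C(\lambda)-\delta-O(1/\beta)-o(1).
\]
The slots have length $\Omega(\lambda)$, so $\ns/\omega\to\infty$. Letting $\delta\to0$ and $\beta\to\infty$ slowly, and using \eqref{eq:FC}, settles this case.

Suppose now that $\lambda\to\lambda_0<\infty$. Fix a small $\tau$ and a rational $0<u<\lambda_0/p$ with $F(u)\ge F(\lambda_0/p)-\tau$. For a group of $K'$ users, form a list of subsets of sizes $\lfloor u\rfloor$ and $\lceil u\rceil$, with mean size $u$, in which subsets of equal size appear equally often. Assign the channel uses cyclically to the entries of the list. The codewords of a user have independent fair bits where its subsets are assigned, and zeros elsewhere.

If a set $V$ of users transmits, the output entropy per channel use is the average of $H_{|G\cap V|}$ over the listed subsets $G$. This is submodular in $V$ and depends only on $|V|$. It thus equals $f(|V|)$ for a concave $f$ with $f(0)=0$, and $vf(t)/t\le f(v)$ for $v\le t$. These are the constraints of the multiple access coding theorem \cite{Gal}. Long random codebooks of any per-user rate below $f(t)/t$ are hence reliable for all contending sets of size at most $t$ at once, there being finitely many such sets. The contending set is revealed by $K'$ further channel uses, one per user.

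Take $t=\min\{K',\lceil pK'+K'^{2/3}\rceil\}$. As $K'\to\infty$, more than $t$ users contend with vanishing probability, and $pK'f(t)/t\to F(u)$ because the hypergeometric law tends to the binomial one. We thus obtain a fixed inner code with sum rate at least $F(u)-\tau$ and error probability at most $\tau^2$. On average, it allows fewer than $\lambda_0/p$ users to transmit in a channel use.

Use this code for every group and each of the $\Theta(\log K)$ chunks, leaving fewer than $K'$ ungrouped users silent. Let a slot collect one given inner channel use from all the chunks of a group. For large $K$ the occupancy is at most $\lambda$, and $\ns\to\infty$. By \eqref{eq:outer}, $P_u\le2\tau+o(1)$. The sum rate is at least $F(\lambda_0/p)-O(h(2\tau))-o(1)$, and decoding takes time $K^{1+O(h(\tau))+o(1)}$, with implied constants independent of $\tau$. Letting $\tau\to0$ slowly completes the proof.
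\end{IEEEproof}

\begin{example}
For constant $\lambda$, which is the regime of IRSA, the optimal sum rate tends to $F(\lambda/p)$. With $p=1/2$ and two packets per slot on average, this is $F(4)\approx1.39$ bits per channel use. It already exceeds \eqref{eq:old} for every $\Lambda$, $T$, and $\epsilon$.
\end{example}

\section{Conclusion}

For independent user activity and logarithmic entropy per contending user, we have determined the sum capacity of random access over the noiseless BAC up to a vanishing additive term, and attained it in almost linear expected time. Under the assumptions of Theorem~\ref{th:slot}, the same has been done with a limit on slot occupancy. It remains open whether efficient decoding allows a gap that decays as a power of $k$, and whether the layered construction can be adapted to noisy channels.

\section*{Appendix}

Here we prove Lemma~\ref{lem:base}, using Gallager's bounding method \cite{Gal}. For a set $V$ of $v\ge1$ senders, let $\mathcal E_V$ be the event that some tuple differing from the given one exactly on $V$ has the same sum. Let $v_t$ be the number of senders in $V$ that are not forced to zero at coordinate $t$. Since $\sum_t(v-v_t)=O(v\sqrt\kappa)$, all but $O(\kappa^{3/4})$ coordinates satisfy
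\begin{equation}\label{eq:good}
v_t\ge(1-\kappa^{-1/4})v .
\end{equation}
Condition on the transmitted codewords, take a union bound over the competing tuples, and use $\min\{1,x\}\le x^\rho$ for $0<\rho\le1$. Averaging then gives
\begin{equation}\label{eq:gal}
\Pr(\mathcal E_V)\le\prod_{a\in V}M_a^\rho\prod_t\psi_\rho(v_t),
\end{equation}
where $\psi_\rho(m)=\sum_y\big(\binom my2^{-m}\big)^{1+\rho}\le1$. We have $\psi_1(m)=\binom{2m}{m}4^{-m}\le(\pi m)^{-1/2}$ for $m\ge1$. For fixed $\rho$ and $m\to\infty$, the local limit theorem yields
\[
-\frac1\rho\log\psi_\rho(m)=\frac12\log\frac{\pi m}{2}+\frac{\log(1+\rho)}{2\rho}+o(1).
\]
Fix $\rho$ so small that the right-hand side is at least $C(m)-\delta/8-o(1)$. Then fix $0<\gamma<1/2$ so small that $-\frac12\log(1-\gamma)\le\delta/8$ and $uh(\gamma)\le\rho\nu\delta/8$ for large $\kappa$.

If $v\ge(1-\gamma)u$, each coordinate satisfying \eqref{eq:good} has $-\frac1\rho\log\psi_\rho(v_t)\ge C(\kappa)-\delta/4-o(1)$. As $\kappa^{3/4}\log\kappa=o(\nu)$, inequality \eqref{eq:gal} gives
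\[
\Pr(\mathcal E_V)\le2^{-\rho\nu(\delta/4-o(1))}.
\]
There are at most $2^{uh(\gamma)}$ such sets, so they contribute at most $2^{-\Omega(\kappa)}$ in total.

If $v<(1-\gamma)u$, use \eqref{eq:gal} with $\rho=1$. Together with \eqref{eq:good}, it gives
\begin{align*}
\log\sum_{|V|=v}\Pr(\mathcal E_V)\le{}&\log\binom uv+v\Big(\frac r2\log\kappa+O(1)\Big)\\
&-(1-o(1))\frac{r\kappa}{2}\log(3v).
\end{align*}
For $v\le\kappa/\log^2\kappa$, the positive terms are $o(\kappa)$ and the last term is $-\Omega(\kappa)$. For larger $v$ we have $\log(3v)\ge(1-o(1))\log\kappa$, and the right-hand side is at most $-(\gamma-o(1))\frac r2\kappa\log\kappa$. Summing over $v$ proves the lemma.

\end{document}
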